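# On Asymptotic Generalization Error of Single-Index Models with an Arbitrary Target-Independent Irrelevant Subtask

Claude

*Autonomous unpublished manuscript*

## Abstract

In relevant subtask learning, a task-of-interest is helped by a supplementary data set of which an unknown fraction follows the target distribution. The known formula for the generalization error needs a correct parametric model of the remaining, irrelevant data. We let the irrelevant distribution be arbitrary, provided that it does not depend on the target parameter. The target is a Gaussian single-index model with a known, smooth, nondegenerate link and a uniformly random direction in $\mathbb R^d$; Gaussian location and logistic regression are examples. We determine the minimax error of plug-in predictors, with its exact constant, as $d\to\infty$. If the supplementary sample has size $d^\gamma$ with $k<\gamma<k+1$ for an integer $k\ge1$, and the target sample has polynomial size much larger than $d$, then the arbitrary irrelevant distribution costs exactly as much as an unknown polynomial of degree $k$. For $\gamma>3$, the target sample in both examples may be as small as any positive power of $d$. The estimator attaining the constant is not computationally efficient.

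## 1 Introduction

Data that certainly represent the problem at hand are expensive, while collections that contain some such data are cheap. A public expression database includes samples from the biological condition under study, together with samples from many conditions that the analyst could not even list. The useful part is not marked.

Relevant subtask learning formalizes this situation. The relevant subtask model (RSM) of Kaski and Peltonen (2007) describes the supplementary data as a mixture of the target distribution and an irrelevant one. Yamazaki and Kaski derived its asymptotic generalization error and concluded that the additional data outweigh the additional parameters. Their analysis assumes that the irrelevant distribution belongs to a known family of fixed dimension.

This assumption concerns the part of the data about which the least is known. Without it there are infinitely many additional parameters, and it is unclear whether any advantage remains. Robust statistics suggests that none does, since contamination can imitate a small change of the target. Such an imitation, however, must be tailored to the target, and data that are merely irrelevant are not tailored to anything.

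In this paper we replace the model of the irrelevant data by the assumption that they are independent of the target parameter. We treat high-dimensional Gaussian single-index models with a known regular link and a uniformly random direction. Given enough target data for a rough first estimate, and $d^\gamma$ supplementary samples with non-integer $\gamma>1$, we find the exact balance between data and complexity. The learner pays in full for those polynomial components of the irrelevant distribution that the sample is large enough to estimate, and pays nothing for the others. The value of one supplementary sample is therefore a positive step function of $\gamma$. For Gaussian location, the parametric RSM formula gives the first step.

## 2 Relevant Subtask Learning without an Irrelevant Model

A datum is $z=(x,y)$, where $x\in\mathbb R^d$ and $y$ lies in a fixed finite set $\mathcal Y$. Density estimation is the case $\#\mathcal Y=1$. The task-of-interest has the distribution

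$$q_{01}(z)=p_a(z)=\phi_d(x)\,\ell_y(\langle a,x\rangle),$$

where $\phi_d$ is the standard normal density. The unknown parameter $a$ is drawn uniformly from the unit sphere. The link $\ell=(\ell_y)$ is known and does not depend on $d$.

Expectations of functions of one real variable refer to $t\sim N(0,1)$, so that $\sum_yE[\ell_y]=1$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$. We assume the following throughout.

**(A1)** Each $\ell_y$ is positive, and $\log\ell_y$ has bounded continuous first and second derivatives.

**(A2)** $E[t\,\ell_y(t)]\ne0$ for some $y$, and not all $\ell_y$ are polynomials.

Two examples, each with a fixed signal strength $\Delta>0$, are the Gaussian location model $N(\Delta a,\mathrm{Id})$, where $\ell(t)=e^{\Delta t-\Delta^2/2}$, and logistic regression, where $y=\pm1$ and $\ell_y(t)=1/(1+e^{-\Delta yt})$.

Given $a$, we observe independent data sets $D_1$ and $D_2$. The first has $n_1$ samples from $p_a$. The second has $n_2$ samples from

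$$q_2=c\,p_a+(1-c)\,q_{02},$$

where the constant $0<c<1$ is unknown. We write $D_{21}$ and $D_{22}$ for the relevant and irrelevant parts of $D_2$. This division is not observed.

Table 1 lists four ways of treating $q_{02}$.

Table 1: Assumptions on the irrelevant subtask

| setting | assumption on $q_{02}$ | result |
|---|---|---|
| S1 | none; $D_2$ is discarded | Proposition 1 |
| S2 | in a known regular family, $d$ fixed | Yamazaki and Kaski |
| S3 | arbitrary, may depend on $a$ | Proposition 1 |
| S4 | arbitrary, does not depend on $a$ | Theorem 1 |

**(S1) Single-task learning.** This is the baseline.

**(S2) Parametric RSM.** Let $\mathbf I$ and $\mathbf J$ be the Fisher matrices of the two tasks with respect to all parameters of the mixture. Yamazaki and Kaski give the leading term of the error of maximum likelihood as

$$\tfrac12\mathrm{Tr}\big[\mathbf I\,(n_1\mathbf I+n_2\mathbf J)^{-1}\big].\tag{1}$$

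**(S3) Informed contamination.** This is the model of Huber (1964). With a trusted sample it is called semi-verified learning (Charikar et al., 2017). For Gaussian means, Chen et al. (2025) reach any fixed accuracy $\varepsilon$ with a dimension-free number of trusted samples, using a supplementary sample whose size is superpolynomial in $1/\varepsilon$. Other work restricts the form of the outliers, to shifted Gaussians (Diakonikolas et al., 2025) or to corrupted responses (Diakonikolas et al., 2026). Tian et al. (2026) study contamination of whole tasks.

**(S4) Unrelated contamination.** Here $q_{02}$ is any probability measure, fixed before $a$ is drawn. It may have atoms, overlap the target heavily, or contain other members of the model. It may also account for most of $D_2$. To our knowledge, the exact error in this setting has not been determined before.

## 3 Analysis of the Generalization Error

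As in S2, we predict with $p_{\hat a}$, where $\hat a$ is a possibly randomized estimator with values in the sphere. The minimax generalization error in S4 is

$$G=\inf_{\hat a}\ \sup_{q_{02}}\ E_aE_{D_1,D_2}\left[\int p_a\log\frac{p_a}{p_{\hat a}}\right].$$

In S3 the supremum is instead over maps $a\mapsto q_{02}$, and in S1 the estimator uses only $D_1$. Define

$$I=\sum_yE\left[\frac{\ell_y'^2}{\ell_y}\right],\qquad J_k=\inf_{\nu,P}\ \sum_yE\left[\frac{(c\,\ell_y'-P_y)^2}{c\,\ell_y+(1-c)\nu_y}\right].\tag{2}$$

Here $\nu$ ranges over probability vectors on $\mathcal Y$, and each $P_y$ over polynomials of degree less than $k$.

**Theorem 1** *Assume (A1) and (A2). Fix an integer $k\ge1$ and $\gamma\in(k,k+1)$. Let $d\to\infty$ with $n_2=d^{\gamma+o(1)}$ and $n_1\le d^{O(1)}$. Suppose that one of the following holds:*

*(i) $n_1/d\to\infty$;*

*(ii) $n_1\ge d^{\beta_0}$ for a fixed $\beta_0>0$, $k\ge3$, and $E[h_3\ell_y]\neq0$ for some $y$.*

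*Then*

$$G=(1+o(1))\,\frac{d\,I}{2\,(n_1I+n_2J_k)}.$$

*This error is attained by an estimator that does not use the value of $c$.*

Both examples satisfy the Hermite condition in (ii). For Gaussian location, $E[h_3\ell]=\Delta^3/\sqrt6$. For logistic regression, $\sqrt6\,E[h_3\ell_1]=E[(t^2-1)\ell_1']<0$, because $\ell_1'$ is even and decreases in $|t|$.

The constant $J_k$ has the form of an efficient information (Bickel et al., 1993). It is what remains of the information on $a$ when $q_{02}$ is $\nu_y\phi_d(x)$, with the least favorable $\nu$, perturbed by an unknown polynomial of degree $k$ in $x$. That model has order $d^k$ parameters, and $k$ is the largest degree for which this number is below $n_2$. One supplementary sample is worth $J_k/I$ target samples.

**Corollary 1** *The constants $J_k$ are positive, nonincreasing, and tend to zero. In the Gaussian location model they are strictly decreasing. In that model, (1) with the irrelevant family $N(b,\mathrm{Id})$ at $b=0$ equals $(d-1)I/(2(n_1I+n_2J_1))$.*

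For Gaussian location with $n_1\gg d$ and $1<\gamma<2$, this parametric value can therefore be guaranteed with no irrelevant model at all. At every further power of $d$, the value of a supplementary sample drops.

The next statement is included for comparison. Its part on S3 is a form of the familiar bias in Huber's model.

**Proposition 1** *Let $n_1,n_2\le d^{O(1)}$. If $n_1\ge d^{1+\beta_0}$ for a fixed $\beta_0>0$, the minimax error is $(1+o(1))d/(2n_1)$ in both S1 and S3. If $n_1=o(d)$, the error in S1 is bounded away from zero.*

Thus the independence assumption in Theorem 1 cannot be dropped. With it, the gain can be large. In either example with $n_1=d^{0.01}$ and $n_2=d^{3.5}$, single-task learning is inconsistent, whereas $G$ has order $d^{-2.5}$.

## 4 Proofs

The upper bound uses an estimating function built from polynomials of degree above $k$. In a random direction, such a function is almost uncorrelated with any fixed, well-spread data set. This phenomenon underlies the results of Diaconis and Freedman (1984) and Hall and Li (1993), and the query lower bounds of Diakonikolas et al. (2017). The thresholds $d^k$ also occur in kernel regression (Ghorbani et al., 2021).

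The main difficulty is that $D_{22}$ need not be well spread. It must be filtered, and a filter that looks at all of $D_2$ could make the retained irrelevant points depend on $a$. Lemma 3 avoids this dependence.

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-C})$ for every $C$, uniformly in $q_{02}$. Quantities of this size are called negligible. The loss is bounded and the sample sizes are polynomial, so negligible events do not affect the results.

### 4.1 Preliminaries

Let $p_0$ be the product of $\phi_d$ and the uniform law on $\mathcal Y$. By (A1), the functions $\ell_y$, $1/\ell_y$, $\ell_y'$ and $\ell_y''$ are $O(e^{C|t|})$. In particular, $dp_a/dp_0$ has moments of all orders that do not depend on $d$ or $a$.

If $\omega$ is the angle between $a$ and $b$, the loss of $p_b$ is

$$\kappa(|a-b|)=\sum_yE\left[\ell_y(t)\log\frac{\ell_y(t)}{\ell_y(t\cos\omega+t'\sin\omega)}\right],$$

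where $t'$ is an independent copy of $t$. The function $\kappa$ is continuous and does not depend on $d$. It is positive away from zero, since (A2) makes $a$ identifiable. Differentiating twice in $\omega$ and using $E[\ell_y'']=E[t\ell_y']$ gives

$$\kappa(\rho)=(I/2+o(1))\rho^2\qquad(\rho\to0).\tag{3}$$

Let $\mathcal H(k,m)$ be the space of $H=(H_y)$ with $H_y=\sum_{j=k+1}^m\eta_{j,y}h_j$. Put

$$A(H)=\sum_yE[H_y'\ell_y'],\qquad B(H)=\sum_yE[H_y'^2\ell_y],\qquad M(H)=\max_yE[H_y'^2].$$

Gaussian integration by parts gives $A(H)=\sum_{j,y}j\eta_{j,y}E[h_j\ell_y]$ and $E[H_y'^2]=\sum_jj\eta_{j,y}^2$.

**Lemma 1** *As $m\to\infty$,*

$$I_m:=\max_{\mathcal H(0,m)}(2A-B)\uparrow I>0,\qquad J_{k,m}:=\max_{\mathcal H(k,m)}\big(2cA-cB-(1-c)M\big)\uparrow J_k>0.$$

*Proof.* Write $w_y=c\ell_y+(1-c)\nu_y$. The second objective is the minimum over $\nu$ of

$$\sum_yE[2cH_y'\ell_y'-H_y'^2w_y].$$

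This expression is concave in $H$ and affine in $\nu$, and the simplex is compact. By the minimax theorem, we may exchange the minimum over $\nu$ with the supremum over $\bigcup_m\mathcal H(k,m)$.

Fix $\nu$ and work in $L^2(w_y\phi_1)$. Polynomials are dense there, because the measure has exponential moments. The derivative $H_y'$ ranges over the polynomials orthogonal to the finite-dimensional space $\{P/w_y:\deg P<k\}$, and these are dense in its orthogonal complement. The supremum of the $y$th term is therefore the squared distance from $c\ell_y'/w_y$ to that space. This gives (2). The unconstrained version of the argument gives $I$.

By (A2), $A$ does not vanish identically on $\mathcal H(k,m)$ for large $m$. A small multiple of a suitable $H$ then makes either objective positive. ∎

We use standard facts on spherical harmonics. Let $Y_j(u)\in\mathbb R^{d_j}$ list an orthonormal basis of degree $j$ for the uniform probability measure, where $d_j\sim d^j/j!$.

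- The vectors $e_j(u)=Y_j(u)/\sqrt{d_j}$ have unit length, and $\langle e_j(b),e_j(u)\rangle=Q_j(\langle b,u\rangle)$ for a Gegenbauer polynomial $Q_j$.
- As $d\to\infty$, $\sqrt{d_j}\,Q_j(t/\sqrt d)\to h_j(t)$ and $Q_j(s)\to s^j$, coefficient by coefficient.
- The spherical Laplacian has eigenvalue $-j(j+d-2)$ on degree $j$.
- For polynomials $f$ of degree at most $m$ on the sphere and $p\ge2$, hypercontractivity (Beckner, 1992) gives, with $C_m$ independent of $d$,

$$\|f\|_p\le C_m\,p^{m/2}\|f\|_2.\tag{4}$$

For a datum $z=(x,y)$ let $u=x/|x|$, with a fixed choice if $x=0$. For $H\in\mathcal H(0,m)$ and a unit vector $b$, define

$$F^H_z(b)=\sum_j\eta_{j,y}\langle Y_j(b),e_j(u)\rangle.$$

The symbol $\nabla$ denotes the gradient on the sphere. We write $s=\langle a,b\rangle$ and $\theta=a-sb$.

**Lemma 2** *Fix $H$ and let $z\sim p_a$. There is a polynomial $\varphi_H=\sum_j\mu_jQ_j$, linear in $H$, with $\mu_j\to\sum_y\eta_{j,y}E[h_j\ell_y]$, such that*

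$$EF^H_z(b)=\varphi_H(s),\qquad E\nabla F^H_z(b)=\varphi_H'(s)\,\theta.$$

*In particular, $\varphi_H(1)\to\sum_yE[H_y\ell_y]$ and $\varphi_H'(1)\to A(H)$. All moments of $F_z^H(b)$ and $|\nabla F_z^H(b)|/\sqrt d$ are bounded uniformly in $d,a,b$. If $|a-b|=o(1)$, then $E|\nabla F_z^H(b)|^2\le d\,(B(H)+o(1))$.*

*Proof.* The expectation of the $j$th term is a harmonic of degree $j$ in $b$, invariant under rotations fixing $a$. It therefore equals $\mu_jQ_j(s)$, where $\mu_j$ is its value at $b=a$.

The quantity $F_z^H(b)$ is a polynomial in $\sqrt d\langle b,u\rangle$ whose coefficients converge to those of $H_y$. The length of its gradient is at most $\sqrt d$ times the absolute value of the derivative of that polynomial. Under $p_0$, the difference $\sqrt d\langle b,u\rangle-\langle a,x\rangle$ has $L^p$ norm $O(|a-b|)+o(1)$ for every fixed $p$. By Hölder's inequality the same holds under $p_a$. The remaining claims follow. ∎

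### 4.2 A filter unaffected by the relevant data

The next lemma holds on any sample space. Filtering is standard in robust estimation (Diakonikolas et al., 2016), and the use of a weighted random choice to gain stability comes from McSherry and Talwar (2007). Data sets are indexed lists, so repeated points count separately.

**Lemma 3** *Fix $\varepsilon>0$, and put $\delta=\varepsilon^2/(8(2+\varepsilon)^2)$ and $L=\log d$. Let $N\le d^{O(1)}$. Let $p_0$ be a probability measure and $\Phi$ a map into the unit sphere of a Euclidean space, such that*

$$p_0\{z:\langle v,\Phi(z)\rangle\ge\delta/2\}\le e^{-L^2/2}\quad\text{whenever }|v|^2\le N.\tag{5}$$

*There is a randomized rule for deleting points with the following property. Suppose that its input has at most $N$ points, consisting of fixed points $D_{22}$ and independent draws $D_{21}$ from a law $p$ with $\|dp/dp_0\|_{L^{1/\delta}(p_0)}=O(1)$. Then, under a suitable coupling, its output is w.o.p. $D_{21}\cup D_{22}^*$. The set $D_{22}^*\subseteq D_{22}$ is generated from $D_{22}$ and independent randomness alone, and*

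$$\Big|\sum_{z\in T}\Phi(z)\Big|^2\le(1+\varepsilon)\,\#T\quad\text{for all }T\subseteq D_{22}^*.\tag{6}$$

*Proof.* Let $R_v=\{z:\langle v,\Phi(z)\rangle\ge L\}$ and $\pi=e^{-(1-\delta)^2L^2/2}$. Call $v$ *admissible* if $p_0(R_v)\le9\pi$. With $v$ standard normal, set $W(\emptyset)=1$ and, for nonempty $T$,

$$W(T)=e^{(1-4\delta)L^2\#T/2}\ \Pr(v\text{ is admissible and }T\subseteq R_v).$$

The rule draws a subset $T$ of the remaining points with probability proportional to $W(T)$. If $T$ is empty, it stops. Otherwise it deletes $T$ and repeats. There are at most $N+1$ rounds.

*Step 1: the relevant points have no influence.* For admissible $v$, Hölder's inequality gives

$$p(R_v)=O(\pi^{1-\delta})=O(e^{-(1-3\delta)L^2/2}).$$

Hence there is a negligible $\omega=O(e^{-\delta L^2/2})$ such that

$$E_{D_{21}}W(T\cup T')\le\omega^{\#T'}W(T)$$

for all fixed index sets $T\subseteq D_{22}$ and $T'\subseteq D_{21}$.

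First run the rule on $D_{22}$ alone, and call this the ideal run. In one of its rounds, let $Z_0$ be the total weight of the available subsets. Let $Z_1$ be the total weight of the further subsets that would be available if $D_{21}$ were added. The ideal run is independent of $D_{21}$, so

$$E[Z_1/Z_0]\le(1+\omega)^N-1.$$

Conditioned on avoiding $D_{21}$, the real draw has the same law as the ideal draw. We can therefore let the real run copy each ideal draw with probability $Z_0/(Z_0+Z_1)$. The runs then differ with probability at most $(N+1)((1+\omega)^N-1)$, which is negligible.

*Step 2: a violation of (6) gives a heavy set.* Write $S_T=\sum_{z\in T}\Phi(z)$. Suppose that the remaining points violate (6). Choose a nonempty subset $T$ maximizing $\lambda=|S_T|^2/\#T$, so that $\lambda>1+\varepsilon$. For $z\in T$, maximality gives $|S_T-\Phi(z)|^2\le\lambda(\#T-1)$, that is, $\langle S_T,\Phi(z)\rangle\ge(\lambda+1)/2$. The vector $v_*=2S_T/(\lambda+1)$ thus satisfies

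$$\langle v_*,\Phi(z)\rangle\ge1\ \ (z\in T),\qquad |v_*|^2=\frac{4\lambda}{(\lambda+1)^2}\#T\le(1-8\delta)\#T.$$

Put $v_0=(1+\delta)Lv_*$. Consider three conditions on a standard normal vector $\zeta$:

- $\langle\zeta,v_0\rangle\le0$;
- $\langle\zeta,\Phi(z)\rangle\ge-\delta L$ for all $z\in T$;
- $p_0\{z:\langle\zeta,\Phi(z)\rangle\ge(1-\delta)L\}\le8\pi$.

They fail with probabilities at most $1/2$, $Ne^{-\delta^2L^2/2}$ and $1/8$, the last by Markov's inequality. For large $d$, the set $\mathcal E$ on which all three hold has probability at least $1/4$.

For $\zeta\in\mathcal E$ we have $T\subseteq R_{v_0+\zeta}$ and

$$R_{v_0+\zeta}\subseteq\{\langle v_*,\Phi\rangle\ge\delta/2\}\cup\{\langle\zeta,\Phi\rangle\ge(1-\delta)L\}.$$

So $v_0+\zeta$ is admissible, by (5) and the third condition. By the first condition,

$$\Pr(v\in v_0+\mathcal E)=E\big[1_{\mathcal E}(\zeta)e^{-\langle\zeta,v_0\rangle-|v_0|^2/2}\big]\ge\tfrac14e^{-|v_0|^2/2}.$$

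Since $(1+\delta)^2(1-8\delta)\le1-5\delta$, we obtain $W(T)\ge\frac14e^{\delta L^2/2}$.

The ideal run therefore stops at a set violating (6) with probability at most $4(N+1)e^{-\delta L^2/2}$. Let $D_{22}^*$ be its output if that output satisfies (6), and the empty set otherwise. ∎

Call a random unit vector $b$ a *pilot* if it is marginally uniform and, given $a$, independent of all data not yet used. The pair $(a,b)$ is then independent of the unused irrelevant points and of their positions in the list. A pilot is *accurate* if $|a-b|\le r$ w.o.p. for a known sequence $r=o(1)$.

**Lemma 4** *Fix $m>k$ and $\varepsilon,\varepsilon_0>0$, and let $N\le d^{k+1-\varepsilon_0}$. There is a filter for $N$ unused samples from $q_2$, with output $D^*$, such that for every pilot $b$ the errors*

$$\xi_H=\sum_{z\in D^*}F_z^H(b)-cN\varphi_H(s),\qquad \Xi_H=\sum_{z\in D^*}\nabla F_z^H(b)-cN\varphi_H'(s)\theta$$

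*satisfy the following, after $D^*$ is changed on a negligible event. For fixed $H\in\mathcal H(k,m)$ and $p\ge2$,*

$$\|\xi_H\|_p=O(\sqrt N),\qquad\|\Xi_H\|_p=O(\sqrt{dN}).\tag{7}$$

*If the pilot is accurate, then also*

$$E|\Xi_H|^2\le dN\big(cB(H)+(1+\varepsilon)(1-c)M(H)+o(1)\big).\tag{8}$$

*Proof.* For $H$ with $M(H)=1$, define the unit vector

$$\Phi_H(z)=\Big(\big(\sqrt j\,\eta_{j,y}e_j(u)\big)_{k<j\le m},\ \sqrt{1-E[H_y'^2]}\ e_{m+1}(u)\Big).$$

For fixed $y$ and $|v|^2\le N$, the polynomial $\langle v,\Phi_H\rangle$ in $u$ has second moment at most $N/d_{k+1}=O(d^{-\varepsilon_0})$ under $p_0$. Markov's inequality and (4) with $p=L^2$ give (5), for any fixed $\delta$ and large $d$.

Choose a finite $\varepsilon'$-net of the unit sphere of the norm $\sqrt M$ on $\mathcal H(k,m)$. Apply Lemma 3 with tolerance $\varepsilon'$ to each $\Phi_H$ of the net in turn. Since (6) passes to subsets, the final $D_{22}^*$ satisfies it for the whole net. We may replace $D^*$ by $D_{21}\cup D_{22}^*$, where $D_{22}^*$ is independent of $(a,b)$.

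Let $f_H=\sum_{z\in D_{22}^*}F_z^H$. For $H$ in the net, averaging over the uniform vector $b$ gives

$$E_b|\nabla f_H(b)|^2=\sum_jj(j+d-2)\Big|\sum_{z\in D_{22}^*}\eta_{j,y}e_j(u)\Big|^2\le(d+m)(1+\varepsilon')\#D_{22}.$$

The square root of the left side is a seminorm in $H$. The bound thus extends from the net to the whole sphere at the cost of a factor $(1-\varepsilon')^{-2}$. For small $\varepsilon'$ and large $d$,

$$E_b|\nabla f_H(b)|^2\le(1+\varepsilon)\,d\,M(H)\,\#D_{22}\quad\text{for all }H\in\mathcal H(k,m).\tag{9}$$

The same expansion gives $E_bf_H(b)^2=O(N)$. By (4), applied to $f_H$ and to each coordinate of $\nabla f_H$, these two quantities obey the bounds in (7).

Now decompose

$$\Xi_H=\sum_{z\in D_{21}}\big(\nabla F_z^H(b)-\varphi_H'(s)\theta\big)+\nabla f_H(b)+(\#D_{21}-cN)\varphi_H'(s)\theta.$$

The last term has $L^p$ norm $O(\sqrt N)$. Given $a$, $b$, $D_{22}^*$ and $\#D_{21}$, the first term is a sum of independent centered vectors. Lemma 2 and the Marcinkiewicz–Zygmund inequality in Hilbert space give (7) for $\Xi_H$, and in the same way for $\xi_H$. The first two terms are orthogonal in $L^2$, so Lemma 2 and (9) give (8). ∎

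### 4.3 The upper bound from an accurate pilot

Suppose that an accurate pilot has been obtained from a vanishing fraction of each data set. We keep the symbols $D_1$, $n_1$ and $n_2$ for the unused parts.

Fix $\varepsilon$ and a large $m$. Let $H^{\rm tar}\in\mathcal H(0,m)$ and $H^c\in\mathcal H(k,m)$ be the maximizers in Lemma 1. Strict concavity makes $H^c$ unique and continuous in $c$. Choose also $H^0\in\mathcal H(k,m)$ with $\sum_yE[H^0_y\ell_y]=1$, which is possible by (A2). Put

$$A_*=n_1A(H^{\rm tar})+n_2cA(H^c),$$

$$B_*=n_1B(H^{\rm tar})+n_2\big(cB(H^c)+(1-c)M(H^c)\big).$$

Both have order $n_1+n_2$, since the two maxima are positive.

Filter the supplementary data by Lemma 4, and compute

$$\hat c=\frac1{n_2}\sum_{z\in D^*}F_z^{H^0}(b),\qquad\hat H=H^{\hat c},\qquad V=\sum_{z\in D_1}\nabla F_z^{H^{\rm tar}}(b)+\sum_{z\in D^*}\nabla F_z^{\hat H}(b).$$

We work on the overwhelming event that $|a-b|\le r$ and $|\xi_{H^0}|\le d^{1/4}\sqrt{n_2}$. There $\hat c=c+o(1)$ and $\hat H=H^c+o(1)$. If any step is undefined off this event, we output $b$.

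On the ball $\{\vartheta\perp b:|\vartheta|\le r\}$, define the observable map

$$\Psi(\vartheta)=\left[n_1\varphi'_{H^{\rm tar}}(\sigma)+n_2\hat c\,\frac{\varphi_{\hat H}'(\sigma)}{\varphi_{H^0}(\sigma)}\right]\vartheta,\qquad\sigma=\sqrt{1-|\vartheta|^2}.$$

This map is radial, and by Lemma 2 its Jacobian is $A_*(\mathrm{Id}+o(1))$ in operator norm. It is therefore a bijection onto a ball. Project $V$ onto that ball, let $\hat\theta$ be the preimage, and output

$$\hat a=\hat\theta+\sqrt{1-|\hat\theta|^2}\;b.$$

The true $\theta$ lies in the domain of $\Psi$, and projection onto a convex set is a contraction. Hence

$$|\hat a-a|\le(1+o(1))\,|V-\Psi(\theta)|/A_*.$$

Let $\Xi^{\rm tar}$ be the first sum in $V$ minus $n_1\varphi'_{H^{\rm tar}}(s)\theta$. Since $n_2\hat c=cn_2\varphi_{H^0}(s)+\xi_{H^0}$, we have the identity

$$V-\Psi(\theta)=\Xi^{\rm tar}+\Xi_{H^c}+\Xi_{\hat H-H^c}-\xi_{H^0}\frac{\varphi'_{\hat H}(s)}{\varphi_{H^0}(s)}\,\theta.$$

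On our event, the last two terms have $L^2$ norm $o(\sqrt{dn_2})$. For the third term, this follows by expanding $\hat H-H^c$ in a fixed basis and applying (7).

The first term is centered given $a$, $b$ and the filtered supplementary data. Over the whole probability space it is therefore orthogonal to the second. Lemma 2 and (8) now give

$$E|\hat a-a|^2\le(1+\varepsilon+o(1))\frac{dB_*}{A_*^2}\le(1+\varepsilon+o(1))\frac{d}{n_1I_m+n_2J_{k,m}},$$

where we used $A_*^2/B_*\ge2A_*-B_*$. Since $|\hat a-a|=O(r)$ w.o.p., (3) converts this into a bound on the generalization error, with the factor $I/2$.

The procedure does not use $c$, and all estimates are uniform for $c$ in compact subsets of $(0,1)$. Letting $m\to\infty$ and $\varepsilon\to0$ slowly with $d$ proves the upper bound in Theorem 1, once a pilot is supplied.

### 4.4 Construction of the pilot

Choose $y_0$ with $\mu_0=E[t\ell_{y_0}]\ne0$. From $n_0\ge d^{\Omega(1)}$ target samples, form

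$$\bar x=\frac1{n_0\mu_0}\sum_ix_i1\{y_i=y_0\},\qquad b=\bar x/|\bar x|,$$

drawing $b$ uniformly if $\bar x=0$. By rotation equivariance, $b$ is a pilot.

The component of $\bar x$ along $a$ is an average of sub-Gaussian variables with mean one, so it is $1+o(1)$ w.o.p. Given the labels, the orthogonal component is an isotropic Gaussian vector. Its length has exact order $\sqrt{d/n_0}$ w.o.p.

Under (i), take $n_0=\lceil\sqrt{dn_1}\rceil=o(n_1)$. Then $b$ is accurate.

Under (ii), we improve a weak pilot by tensor power iteration (Richard & Montanari, 2014). After each step we add noise to erase the dependence on the irrelevant data. Say that a pilot has *level* $\beta\in(0,1/2]$ if $s\asymp d^{\beta-1/2}$ w.o.p. The choice $n_0=\lceil d^{2\beta}\rceil=o(n_1)$, with $\beta=\min(\beta_0/4,1/2)$, gives a pilot of that level.

Given a pilot of level $\beta$, take a fresh block of $N=\lceil d^{3-\beta/5}\rceil=o(n_2)$ supplementary samples. Filter it by Lemma 4 for the space $\mathcal H(2,3)$. By (ii), we can choose $H$ in this space with $\varphi_H=\mu Q_3$ and $\mu\to1$. Since $Q_3(s)=((d+2)s^3-3s)/(d-1)$,

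$$\sum_{z\in D^*}\big(\nabla F_z^H(b)+3F_z^H(b)\,b\big)=cN\mu\Big[Q_3'(s)\,a-\frac{6s}{d-1}\,b\Big]+\Xi_H+3\xi_Hb.$$

Here $Q_3'(s)\asymp d^{2\beta-1}$. By (7), the last two terms together have length at most $d^{\beta/10}\sqrt{dN}$ w.o.p. The normalized sum $\check a$ therefore satisfies, w.o.p.,

$$|\check a-a|=O\big(d^{-1/2-\beta}+d^{-1.8\beta}\big)=O(d^{-1.8\beta}).$$

We pass on only the vector $w=\check a+d^{-1.5\beta}\zeta$, where $\zeta$ is a fresh standard normal vector. Compare it with $w^\circ=a+d^{-1.5\beta}\zeta$. Given $a$ and the past, the density of $w$ with respect to the law of $w^\circ$, evaluated at $w$, is

$$\exp(\langle e,\zeta\rangle+|e|^2/2),\qquad e=d^{1.5\beta}(\check a-a).$$

This is $1+o(1)$ w.o.p., because $|e|=O(d^{-0.3\beta})$. The rest of the procedure sees only $w$ and unused data. For any bounded nonnegative loss, its risk is thus at most $1+o(1)$ times the risk with $w^\circ$ in place of $w$, plus a negligible term.

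The vector $w^\circ/|w^\circ|$ is a pilot. It has level $1.5\beta$ if $1.5\beta\le1/2$, and it is accurate otherwise. A bounded number of rounds therefore reduces the problem to Section 4.3. This completes the upper bound.

Applying the same comparison to an indicator loss shows that, under either (i) or (ii), there is an actual estimator $b$ with

$$|b-a|\le r=o(1)\quad\text{w.o.p.}\tag{10}$$

### 4.5 The lower bound

We use a spherical form of the van Trees inequality (Gill & Levit, 1995). Suppose that the observations have a likelihood $\mathcal L(a)$ that is $C^1$ in $a$, with Fisher information at most $\mathcal I$ in every unit tangent direction. Linear functions are harmonics of degree one, so integration by parts in $a$ gives

$$E\langle\hat a-a,\nabla\log\mathcal L(a)\rangle=(d-1)E\langle\hat a,a\rangle.$$

With $\rho=E|\hat a-a|^2$, the Cauchy–Schwarz inequality yields

$$\rho\ge(1-\rho/2)^2(d-1)/\mathcal I.\tag{11}$$

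If $\mathcal I/d\to\infty$, it follows that $\rho\ge(1-o(1))d/\mathcal I$.

To pass to the generalization error, use $b$ from (10). Given any $\hat a$, let $\tilde a=\hat a$ if $|\hat a-b|\le2r$, and let $\tilde a=b$ otherwise. Then $|\tilde a-a|\le\min(|\hat a-a|,3r)$ w.o.p. By (3) and the positivity of $\kappa$ away from zero,

$$E\,\kappa(|\hat a-a|)\ge(I/2-o(1))\,E|\tilde a-a|^2-\text{negligible}.\tag{12}$$

It remains to construct a random $q_{02}$, independent of $a$, for which $\mathcal I$ is small. Fix $\nu$ and $P$ in (2). By dominated convergence, we may assume that every $\nu_y$ is positive.

Let $\mathcal V\subset L^2(\phi_d\times\nu)$ consist of the functions that are polynomials of degree at most $k$ in $x$ for each $y$. Its dimension is $O(d^k)$. Let $f$ be a centered isotropic Gaussian element of $\mathcal V$, independent of $a$, with

$$E\|f\|^2=\tau^2,\qquad\tau^2=\sqrt{d^k/n_2}\to0.$$

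Put $\chi(s)=1+\frac12\sin2s$, and define

$$q_{02}(x,y)=\nu_y\phi_d(x)\,\frac{\chi(f(x,y))}{Z},\qquad Z=\int\chi(f)\,d(\phi_d\times\nu)\in[\tfrac12,\tfrac32].$$

Let $\tilde P_y$ be an antiderivative of $P_y$, and set

$$f_a(x,y)=\frac{\tilde P_y(\langle a,x\rangle)}{(1-c)\nu_y}\in\mathcal V.$$

Reveal $\tilde f=f+f_a$ to the learner, which can only help. The information in $(\tilde f,D_1,D_2)$ is the sum of three terms. We compute them in a unit direction $v\perp a$, writing $t=\langle a,x\rangle$ and $t'=\langle v,x\rangle$.

The derivative of $f_a$ is $\dot f=P_y(t)t'/((1-c)\nu_y)$, which has bounded norm and mean zero. So $\tilde f$ carries information $O(d^k/\tau^2)=o(n_2)$. The set $D_1$ carries information $n_1I$.

Given $\tilde f$, a supplementary sample has the density $q_2$ with $f=\tilde f-f_a$. Its derivative in the direction $v$ is

$$\dot q_2=\phi_d\left[c\ell_y'(t)t'-(1-c)\nu_y\left(\frac{\chi'(f)\dot f}{Z}-\frac{\chi(f)}{Z^2}\int\chi'(f)\dot f\,d(\phi_d\times\nu)\right)\right].$$

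As $\tau\to0$, the quantities $\chi(f)$, $\chi'(f)$ and $Z$ tend to one in probability, jointly over $f$ and $(x,y)\sim\phi_d\times\nu$. The integral tends to zero in probability.

Since $q_2\ge(1-c)\nu_y\phi_d/3$, the ratio $\dot q_2^2/(q_2\phi_d)$ is dominated by a fixed integrable function of the standard normal pair $(t,t')$. Therefore

$$E_f\int\frac{\dot q_2^2}{q_2}\longrightarrow J(\nu,P):=\sum_yE\left[\frac{(c\ell_y'-P_y)^2}{c\ell_y+(1-c)\nu_y}\right].$$

By symmetry, none of the three terms depends on $a$ or $v$. Thus $\mathcal I=n_1I+n_2(J(\nu,P)+o(1))$.

The supremum over $q_{02}$ is at least the average over $f$. Apply (11) to $\tilde a$, use (12), and let $J(\nu,P)$ approach $J_k$. This completes the proof of Theorem 1. ∎

### 4.6 The comparisons

*Proof of Corollary 1.* Positivity is part of Lemma 1, and monotonicity is clear from (2). For a fixed $\nu$, polynomials are dense in $L^2(\phi_1/w_y)$, so $J_k\to0$.

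In the Gaussian location model, put $w=c\ell+1-c$ and let $P$ attain $J_k$. If $J_{k+1}=J_k$, the residual $c\ell'-P$ is orthogonal in $L^2(\phi_1/w)$ to all polynomials of degree at most $k$. It then changes sign at least $k+1$ times. But its $k$th derivative is positive, so by Rolle's theorem it has at most $k$ zeros. Hence $J_{k+1}<J_k$.

In the parametric mixture at $b=0$, the scores of $a$ and $b$ in a direction $v\perp a$ are $c\ell'(t)t'/w$ and $(1-c)t'/w$. They are orthogonal to the scores for tangent directions orthogonal to $v$. They are also orthogonal to the scores of $c$ and of $b$ along $a$, which depend on $t$ alone. The Schur complement of $\mathbf J$ for $a$ is therefore the identity in dimension $d-1$ multiplied by

$$\min_{\lambda\in\mathbb R}E[(c\ell'-\lambda)^2/w]=J_1.$$

This gives the stated value of (1). ∎

*Proof of Proposition 1.* Let $n_1\ge d^{1+\beta_0}$. Sections 4.3 and 4.4, with all supplementary terms omitted, give the upper bound in S1 and hence in S3. They also give (10) from $D_1$ alone. It suffices to prove the lower bound in S3.

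Reveal $w=a+(dn_1)^{-1/4}\zeta$, with $\zeta$ standard normal, and put $b'=w/|w|$. Then $|a-b'|=O(d^{-\beta_0/4})$ w.o.p. Take $q_{02}\propto(p_{b'}-cp_a)_+$. The total variation distance between $q_2$ and $p_{b'}$ is at most

$$\int(cp_a-p_{b'})_+\le p_a\{\log(p_a/p_{b'})>\log(1/c)\}.$$

This is negligible, since (A1) gives $|\log(p_a/p_{b'})|=O(|\langle a-b',x\rangle|)$. Up to a negligible error, $D_2$ can thus be simulated from $w$. The information in $(w,D_1)$ is $\sqrt{dn_1}+n_1I$, and (11) and (12) give the claim.

If $n_1=o(d)$, then (11) with $\mathcal I=n_1I$ forces $\rho\to2$ in S1. Since $\kappa$ is bounded below by a positive multiple of the squared distance, the error stays away from zero. ∎

## 5 Discussion

For the single-index models considered here, the advantage of supplementary data survives without a model of the irrelevant subtask, provided that this subtask is independent of the target. The effective complexity of the irrelevant data is set by the sample size, and its price is the one-dimensional approximation problem (2).

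The filter of Lemma 3 samples from exponentially many subsets. Under condition (i), a simpler filter gives the optimal order in polynomial time. Delete every point that has $|\langle u,u'\rangle|>d^{-1/2}\log d$ with some other point. W.o.p. no such pair involves a relevant point. For $k'=\lfloor2\gamma\rfloor$ and $H\in\mathcal H(k',m)$, distinct retained points satisfy

$$|\langle\Phi_H(z),\Phi_H(z')\rangle|\le d^{-(k'+1)/2+o(1)}=o(1/n_2).$$

So (6) holds, and Section 4.3 attains the formula of Theorem 1 with $J_{k'}$ in place of $J_k$, up to any fixed factor $1+\varepsilon$. We do not know whether $J_k$ itself is attainable in polynomial time.

The theorem does not describe the transitions at integer $\gamma$, or target samples smaller than $d$ when $\gamma<3$. It also uses the known link and the rotational symmetry of the model. Lemma 3 needs neither, and may serve for other models with a high-dimensional random parameter.

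## References

Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proceedings of the National Academy of Sciences, 89*, 4816–4819.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., & Wellner, J. A. (1993). *Efficient and adaptive estimation for semiparametric models*. Johns Hopkins University Press.

Charikar, M., Steinhardt, J., & Valiant, G. (2017). Learning from untrusted data. *STOC*.

Chen, Z., Compton, S., Kane, D., & Li, J. (2025). High-accuracy list-decodable mean estimation. arXiv:2511.17822.

Diaconis, P., & Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics, 12*, 793–815.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., & Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Iakovidis, G., Kane, D. M., & Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

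Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., & Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Ghorbani, B., Mei, S., Misiakiewicz, T., & Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics, 49*, 1029–1054.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

Hall, P., & Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics, 21*, 867–889.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics, 35*, 73–101.

Kaski, S., & Peltonen, J. (2007). Learning from relevant tasks only. *ECML* (pp. 608–615).

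McSherry, F., & Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Richard, E., & Montanari, A. (2014). A statistical model for tensor PCA. *NIPS*.

Tian, Y., Li, M., & Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681.

Yamazaki, K., & Kaski, S. On asymptotic generalization error of asymmetric multitask learning.
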